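\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{{\bf A}}
\newcommand{\x}{{\bf x}}
\newcommand{\bb}{{\bf b}}
\newcommand{\cc}{{\bf c}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\Search}{\textsc{Search}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A subexponential double-pivot algorithm for non-degenerate
linear programs, and a lower bound for all double-pivot rules on
convex programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-pivot method lets $k$ improving variables enter whenever that
many exist, and then optimizes over them and the current positive
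variables. The case $k=2$ is the double-pivot simplex method. We give
a randomized $k$-pivot rule that solves every non-degenerate linear
program with $n$ variables, dimension $d\ge k$ and a finite optimum in
$n^{O(\sqrt{kd})}$ expected iterations. The same bound holds for
smooth strongly convex minimization over the nonnegative orthant, if
at most $d$ variables vanish at any point of the initial level set.
For these convex programs the exponent is optimal up to a constant
factor: if $k\ge2$, $d\ge 8k$ and $n\ge 2^{15d^{3/2}}$, there is an
instance on which every sequence of $k$-pivots that reaches the
optimum has length at least $n^{\sqrt{kd}/100}$, although $4n^3$
single pivots suffice. Hence no double-pivot rule, even one that knows
the whole instance, solves all such programs in a number of iterations
polynomial in $n$. The lower bound is not proved for linear programs.
\end{abstract}

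{\bf Keywords:} Double-pivot algorithm, simplex method, randomized
pivot rule, active-set method, lower bound.

{\bf MSC classification:} 90C05, 90C25, 90C49.

\section{Introduction}

It is not known whether the simplex method has a polynomial pivot
rule. Klee and Minty \cite{km72} showed that Dantzig's rule is
exponential, and whole families of rules have since been excluded
\cite{black,dlmm}. Two general results point the other way. For a
polytope of dimension $d$ with $n$ facets, the argument of Kalai and
Kleitman gives an improving path of length $n^{O(\log d)}$ from every
vertex to the optimum \cite{kk92,kalai92}. The randomized algorithms of
Kalai \cite{kalai92} and of Matou\v{s}ek, Sharir and Welzl \cite{msw96}
find the optimum with a subexponential expected number of pivots.

Vitor and Easton \cite{ve18} and Yang \cite{yang19} proposed to let two
variables with negative reduced costs enter in each iteration and to
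fix their values by a two-dimensional linear program; see also
\cite{yv21}. Using the technique of Kitahara and Mizuno \cite{km13},
Yang bounded the number of iterations in terms of the ratio between
the largest and the smallest basic values, which can be exponentially
large. He expressed the hope that double pivots would lead to a
strongly polynomial algorithm, and he mentioned the trade-off involved
in using more than two entering variables. This raises a question
about the method as a whole: how many iterations does the best
$k$-pivot rule need in the worst case?

The results for single pivots do not answer it. Their proofs keep a set
of variables at zero until the corresponding face has been optimized.
A double-pivot method cannot always do so. If only one improving
variable is left in the face, the second entering variable must come
from outside, and the iterate may leave the face. Throughout this paper
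the additional entering variables are compulsory whenever they are
available, as they are in \cite{yang19}.

We prove two results. First, a randomized $k$-pivot rule solves every
non-degenerate linear program of dimension $d\ge k$ that has an optimum
in $n^{O(\sqrt{kd})}$ expected iterations (Theorem \ref{upper}). In
particular, the double-pivot simplex method has a subexponential rule,
with a bound that does not depend on the numerical data. The proof also
covers smooth strongly convex programs over the nonnegative orthant in
which at most $d$ variables vanish at a time. Second, for these convex
programs the exponent $\sqrt{kd}$ is optimal up to a constant factor
when $k\ge 2$, $d\ge8k$ and $n\ge2^{15d^{3/2}}$ (Theorem \ref{lower}).
The lower bound concerns the shortest sequence of $k$-pivots, so it
holds for every rule, whatever its information, memory or running time.
In this setting the Kalai--Kleitman bound therefore fails for double
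pivots, and the exponent of the worst case grows with the number of
entering variables.

The closest lower bounds that hold for all rules are those of Disser
and Mosis \cite{dm25} and of Bach, Disser, Huiberts and Mosis
\cite{bdhm}. They concern the active-set method with single updates on
non-convex problems. For convex minimization, lower bounds for many
individual rules are given in \cite{dm26}. For abstract cubes, Schurr
and Szab\'o \cite{ss05} treat the method that enters all improving
variables, and \cite{auso} proves a superpolynomial bound on the number
of queries, although short single-pivot paths exist there. Our
instances are convex, and they have no short $k$-pivot path at all.
They are not linear or quadratic programs, and we do not claim that
they have short descriptions. The bound is in terms of the number of
variables.

Our algorithm builds on the idea of Kalai \cite{kalai92} and G\"artner
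\cite{gartner95} of collecting facets recursively and then sampling
among them. Our construction stores a counter by means of polynomial
secret sharing, due to Shamir \cite{shamir}, in the ramp form of
Blakley and Meadows \cite{bm84}.

Vectors and matrices are printed in bold, and $[n]=\{1,\ldots,n\}$.
Section 2 defines $k$-pivot methods and presents the algorithm.
Section 3 proves the upper bound. Section 4 proves the lower bound and
compares it with single pivots. Section 5 concludes.

\section{The proposed algorithm}

Fix integers $k\ge2$ and $n\ge3$. We consider the linear program
\begin{equation}
\min\ \cc^{\rm T}\x \quad\mbox{subject to}\quad \A\x=\bb,\ \ \x\ge\zero,
\label{LP}
\end{equation}
where $\A\in\R^{m\times n}$, and the convex program
\begin{equation}
\min\ f(\x)\quad\mbox{subject to}\quad \x\in\R^n,\ \ \x\ge\zero .
\label{CP}
\end{equation}
For $G\subseteq[n]$, the \emph{face} $G$ is the set of feasible points
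with $\x_G=\zero$. Let $z(G)$ be the optimal value on this face, with
$z(G)=\infty$ if it is empty. A \emph{basic point} of (\ref{LP}) is a
basic feasible solution. A basic point of (\ref{CP}) is the minimizer
of $f$ on some face. We assume the following.
\begin{itemize}
\item[1.] An initial basic point $\x^0$ is given.
\item[2.] In (\ref{LP}), $\A$ has rank $m<n$, an optimal solution
exists, and every basic feasible solution has $m$ positive entries.
We put $d=n-m$.
\item[3.] In (\ref{CP}), $f$ is differentiable and strongly convex, and
an integer $d\ge1$ is given such that every $\x\ge\zero$ with
$f(\x)\le f(\x^0)$ has at most $d$ zero entries.
\end{itemize}
Assumption 3 is the counterpart of non-degeneracy.

For a basic point $\x$, let $N(\x)=\{j: x_j=0\}$. The \emph{improving
set} $I(\x)$ consists of the indices in $N(\x)$ with negative reduced
cost in (\ref{LP}), or with negative partial derivative in (\ref{CP}).
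A \emph{pivot on} a nonempty set $J\subseteq I(\x)$ moves to a basic
point that is optimal on the face $N(\x)\setminus J$. It is a
\emph{$k$-pivot} if
\[
|J|=\min\{k,|I(\x)|\},
\]
and a \emph{single pivot} if $|J|=1$. For (\ref{LP}) and $k=2$, a
$k$-pivot solves the two-variable subproblem of \cite{ve18,yang19}.
A $k$-pivot rule is any way of choosing $J$.

We say that $\x$ is \emph{$G$-stalled} if $G\subseteq N(\x)$ and
$|I(\x)\setminus G|<k$. If $\x$ lies on the face $G$ and is not
$G$-stalled, then some $k$-pivot stays on this face.

\begin{lemma}
Let $\x$ be a basic point.
\begin{itemize}
\item[(a)] If $I(\x)\subseteq G\subseteq N(\x)$, then $\x$ is optimal
on the face $G$.
\item[(b)] Every pivot strictly decreases the objective value.
\item[(c)] If $\x$ is $G$-stalled, then its value is $z(G\cup X)$ for
one of the at most $(n+1)^{k-1}$ sets $X\subseteq[n]$ with $|X|<k$.
\end{itemize}
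\label{facts}
\end{lemma}
\begin{proof}
Part (a) is the first-order optimality condition on the face. An
improving variable can be increased by a positive amount, by
non-degeneracy in the case of (\ref{LP}), and this gives (b). For (c),
apply (a) to $G\cup X$ with $X=I(\x)\setminus G$.
\end{proof}

The algorithm uses the following parameters, where $0\le t\le d$:
\[
M=m+1,\ \ \mu_t=d-t\ \ \mbox{for (\ref{LP})};\qquad
M=n+1,\ \ \mu_t=0\ \ \mbox{for (\ref{CP})};
\]
\[
w_t=\frac{M}{\mu_t+M},\quad W(t)=\sum_{u=0}^{t-1}w_u,\quad D=W(d),\quad
r=\Bigl\lceil\sqrt{D/k}\,\Bigr\rceil,\quad \Lambda=M^{1/r}.
\]
For (\ref{CP}) we have $w_t=1$ and $D=d$. For (\ref{LP}) the weights
improve the bound when $n$ is much larger than $m$, because
\begin{equation}
D=\sum_{u=1}^{d}\frac{m+1}{u+m+1}\le (m+1)\ln\frac{n+1}{m+1}\le d .
\label{Dbound}
\end{equation}

The idea is to hold a random block of variables at zero until the
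iterate stalls. The variables of the block are brought to zero one at a
time by cheaper recursive calls. Below, $\x$ always denotes the current
iterate. The algorithm never returns to an earlier iterate.

\begin{algorithm}
\label{alg}
Start at $\x^0$. While $I(\x)\neq\emptyset$, pivot on $I(\x)$ if
$|I(\x)|<k$, and run $\Search(\emptyset,r)$ otherwise.

\medskip\noindent
{\bf Procedure} $\Search(G,\ell)$, called with $G\subseteq N(\x)$.

Let $V$ be the set of indices outside $G$ that have belonged to $N(\x)$
at some time during this call. The call \emph{stops}, together with all
calls started by it, as soon as
\[
\x \mbox{ is $G$-stalled}\qquad\mbox{or}\qquad
|V|\ge\mu_{|G|}+\Lambda^{\ell}.
\]
This is tested at the start and after every pivot. In the second case
we say that the call has \emph{exhausted its budget}. If $\ell=0$,
pivot on any $k$ indices of $I(\x)\setminus G$ until the call stops. If
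$\ell\ge1$, repeat the following \emph{round} until the call stops.
\begin{itemize}
\item[1.] Choose a uniformly random ordering
$\sigma=(\sigma_1,\sigma_2,\ldots)$ of $V$. Write
$G_j=G\cup\{\sigma_1,\ldots,\sigma_j\}$ and set $j=0$.
\item[2.] While $W(|G_j|)-W(|G|)<kr$:
\begin{itemize}
\item[+] Run $\Search(G_j,\ell-1)$, breaking it off as soon as
$\sigma_{j+1}\in N(\x)$.
\item[+] If $\sigma_{j+1}\in N(\x)$, increase $j$ by one. Otherwise go
to Step 4.
\end{itemize}
\item[3.] Run $\Search(G_j,\ell)$.
\item[4.] Pivot on any $k$ indices of $I(\x)\setminus G$.
\end{itemize}
If $V$ grows during Step 2 or 3, go to Step 4 at once. If $j=|V|$, the
test $\sigma_{j+1}\in N(\x)$ counts as false.
\end{algorithm}

\begin{remark}
Every iteration is a $k$-pivot, and every pivot made during
$\Search(G,\ell)$ stays on the face $G$. The rule only looks at the
sets $N(\x)$ and $I(\x)$. The recursion has depth at most $2r$ (see the
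proof of Theorem \ref{upper}), and the bookkeeping between two pivots
takes time polynomial in $n$.
\end{remark}

\section{An upper bound of the iteration number}

Breaking off a call from outside can only shorten it, so we analyze
each call as if this never happened. Put $\rho=(n+1)^{-(k+1)}$. A round
\emph{succeeds} if the call stops, or $V$ grows, or Step 4 is entered at
an iterate that is $G_j$-stalled for some $j$.

\begin{lemma}
Conditionally on everything before it, a round succeeds with
probability at least $\rho$.
\label{success}
\end{lemma}
\begin{proof}
Write $t=|G_j|$. As long as the call has not stopped,
\begin{equation}
|V\setminus G_j|<\mu_{|G|}+\Lambda^\ell-j\le\mu_t+\Lambda^\ell .
\label{Vsize}
\end{equation}
Hence the call in Step 3 cannot exhaust its budget unless $V$ grows. So
the round can fail in only one way: a call in Step 2 exhausts its
budget while $V$ stays fixed and $\sigma_{j+1}$ does not appear.

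Condition on the history up to the start of this call. The history
depends on $\sigma$ only through $\sigma_1,\ldots,\sigma_j$, so
$\sigma_{j+1}$ is uniform on $V\setminus G_j$. (If that set is empty,
then $N(\x)=G_j$ and the iterate is $G_j$-stalled.) Let the call run
without regard to $\sigma_{j+1}$ until it stops or $V$ grows. This run
is independent of $\sigma_{j+1}$. If it exhausts its budget with $V$
fixed, it has met at least $\mu_t+\Lambda^{\ell-1}$ indices of
$V\setminus G_j$. By (\ref{Vsize}) and the weighted inequality of
arithmetic and geometric means, $\sigma_{j+1}$ is among them with
probability at least
\[
\frac{\mu_t+\Lambda^{\ell}\Lambda^{-1}}{\mu_t+\Lambda^\ell}
\ge\Lambda^{-\Lambda^\ell/(\mu_t+\Lambda^\ell)}\ge\Lambda^{-w_t}.
\]
The last inequality uses $\Lambda^\ell\le M$. Since $w_t\le1$, the
weights of all passes that Step 2 can make add up to at most $kr+1$.
The round therefore succeeds with probability at least
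$\Lambda^{-(kr+1)}\ge M^{-(k+1)}\ge\rho$.
\end{proof}

A stalled iterate need not be optimal on its face. However, by Lemma
\ref{facts}(c) each face has few values at which stalling can occur,
and a successful round usually passes one such value for many faces at
once.

\begin{lemma}
The expected number of rounds of a call is at most $6(n+1)^{3k+3}$.
\label{rounds}
\end{lemma}
\begin{proof}
For an ordering $\sigma$ of $V$, let $Z(\sigma)$ be the set of those
numbers $z(G_j\cup X)$, with $0\le j\le|V|$ and $|X|<k$, that do not
exceed the current objective value. Let $\Phi$ be the average of
$|Z(\sigma)|$ over all orderings. Then $0\le\Phi\le(n+1)^k$, and $\Phi$
does not increase while $V$ is fixed.

At the start of a round put $z_\sigma=\max Z(\sigma)$, with
$\max\emptyset=-\infty$. Let $u(\sigma)$ be the fraction of orderings
$\sigma'$ with $z_{\sigma'}\ge z_\sigma$. A uniformly random $\sigma$
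has $u(\sigma)\le\rho/2$ with probability at most $\rho/2$. Call the
round \emph{good} if it succeeds and $u(\sigma)>\rho/2$. By Lemma
\ref{success}, each round is good with conditional probability at least
$\rho/2$.

Consider a good round in which the call does not stop and $V$ does not
grow. Step 4 is entered at a $G_j$-stalled iterate, whose value is at
most $z_\sigma$ by Lemma \ref{facts}(c). After Step 4 the value is
below $z_\sigma$. Every set $Z(\sigma')$ with $z_{\sigma'}\ge z_\sigma$
has then lost an element, so $\Phi$ has decreased by more than
$\rho/2$.

The set $V$ takes at most $n$ values. Hence the number of good rounds
is at most $n\,(2(n+1)^k/\rho+1)\le3(n+1)^{k+1}/\rho$. The expected
number of rounds is at most $2/\rho$ times this number.
\end{proof}

\begin{theorem}
Let $k\ge2$ and $n\ge 3$. Under Assumptions 1--3, Algorithm \ref{alg}
solves (\ref{LP}) or (\ref{CP}) with an expected number of $k$-pivots
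of at most
\[
(n+1)^{13k\lceil\sqrt{D/k}\,\rceil}.
\]
For $k\le d$ this is at most $(n+1)^{26\sqrt{kd}}$.
\label{upper}
\end{theorem}
\begin{proof}
Define the \emph{height} of $\Search(G,\ell)$ as
$\ell+\lfloor(D-W(|G|))/(kr)\rfloor$. Every call started in Step 2 or 3
has a smaller height than its parent. The height of
$\Search(\emptyset,r)$ is at most $2r$, since $kr^2\ge D$.

Put $K=12(n+1)^{3k+4}\le(n+1)^{6k}$. We claim that a call of height $H$
makes at most $K^H$ pivots in expectation. Let $\ell=0$ first. For
(\ref{CP}) the call stops at once. For (\ref{LP}) it starts with
$|V|=\mu_{|G|}$, and its first pivot produces a new non-basic index and
stops it. Now let $\ell\ge1$. A round consists of at most $n+1$ calls
and one pivot. By induction its conditional expected cost is at most
$(n+1)K^{H-1}+1\le2(n+1)K^{H-1}$. Lemma \ref{rounds} gives the claim.

The call $\Search(\emptyset,r)$ has budget $\mu_0+M=n+1$, so it always
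ends at an $\emptyset$-stalled iterate. The other steps of the main
loop start at such iterates. By Lemma \ref{facts}(b) and (c), a run
contains at most $(n+1)^{k-1}$ of these iterates. The expected total is
therefore at most $(n+1)^{k-1}(K^{2r}+1)\le(n+1)^{13kr}$. The last
iterate is optimal by Lemma \ref{facts}(a). If $k\le d$, then
$kr\le\sqrt{kD}+k\le2\sqrt{kd}$.
\end{proof}

Taking $k=2$ and using (\ref{Dbound}) gives the following.

\begin{corollary}
The double-pivot simplex method has a randomized rule that solves every
linear program (\ref{LP}) satisfying Assumptions 1 and 2 in an expected
number of iterations of at most
\[
n^{O\left(\sqrt{m\ln(n/m)}\,\right)}\le n^{O(\sqrt{n-m}\,)} .
\]
\end{corollary}

\section{A lower bound of the iteration number for all rules}

We first reduce the problem to the choice of a list of zero sets and
improving sets. We then construct a list that is closed under
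$k$-pivots and makes every run step through a long counter.

\subsection{From sign patterns to convex functions}

The following lemma is an instance of the usual interpolation of a
convex function by a maximum of local models.

\begin{lemma}
Let $I_t\subseteq N_t\subseteq[n]$ and $|N_t|\le d$ for
$t=1,\ldots,R$, and suppose that
\begin{equation}
I_t\not\subseteq N_{t'}\quad\mbox{whenever } t<t'.
\label{skew}
\end{equation}
Let $\x^{(t)}\in\{0,1\}^n$ have zero set $N_t$. There is a strongly
convex $C^\infty$ function $f$ such that each $\x^{(t)}$ is a basic
point of (\ref{CP}) with improving set $I_t$, and Assumption 3 holds
whenever $\x^0$ is one of these points.
\label{interp}
\end{lemma}
\begin{proof}
Let $g$ be the maximum of the strongly convex functions
\[
\psi_t(\x)=4^{-t}\Bigl(1-3\sum_{j\in I_t}x_j
+\frac1n\sum_{j\in N_t\setminus I_t}x_j
+\frac1n\|\x-\x^{(t)}\|^2\Bigr),\qquad 1\le t\le R,
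\]
\[
\chi_S(\x)=1-2\sum_{j\in S}x_j+\frac1n\|\x\|^2,\qquad
S\subseteq[n],\ |S|=d+1 .
\]
At $\x^{(t')}$ we have $\psi_{t'}=4^{-t'}$ and $\chi_S\le0$. There we
also have $\psi_t\le0$ for $t<t'$ by (\ref{skew}), and
$\psi_t\le3\cdot4^{-t}<4^{-t'}$ for $t>t'$. So $g=\psi_{t'}$ near
$\x^{(t')}$.

Let $f$ be the convolution of $g$ with a smooth symmetric probability
density supported in a sufficiently small ball. Then $f$ is smooth and
strongly convex, and $f\ge g$ by Jensen's inequality. Near $\x^{(t)}$
it equals the quadratic $\psi_t$ plus a constant less than $1/2$. The
gradient at $\x^{(t)}$ is thus negative on $I_t$, positive on
$N_t\setminus I_t$ and zero elsewhere. Finally, $f(\x^{(t)})<1$, while
every point with more than $d$ zero entries has $f\ge g\ge1$.
\end{proof}

By Lemma \ref{facts}(a) and strong convexity, the pivot on $J$ leads
from $\x^{(t)}$ to $\x^{(t')}$ whenever
\begin{equation}
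I_{t'}\subseteq N_t\setminus J\subseteq N_{t'} .
\label{step}
\end{equation}

\subsection{A counter stored in polynomials}

The zero set will store a counter with $h$ digits. Each digit is the
leading part of a polynomial, and each variable carries one value of
each polynomial. A large set of variables determines a digit, while a
smaller set is compatible with all values of that digit. A digit can
therefore advance after enough variables have left the zero set,
whichever variables the rule has kept. To secure (\ref{skew}), we put a
few special variables, called guards, into the improving sets. While
the zero set shrinks, fewer than $k$ current guards are improving, so
they can never enter on their own.

Let $\kappa=\lfloor k/2\rfloor$, so that $2\kappa\le k\le3\kappa$. Fix
an integer $h\ge2$ and put
\[
\theta_i=i(h+4)\kappa\quad(1\le i\le h),\qquad
s=\theta_h+4\kappa=(h+2)^2\kappa\ge16 .
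\]
Let $q>8^s/2$ be a prime. Reserve $4\kappa$ elements of the field
$\F_q$ as \emph{check points} and call the other elements
\emph{positions}.

\medskip\noindent{\it Polynomials.}
A polynomial of \emph{level} $i$ is a polynomial over $\F_q$ of degree
less than $\theta_i+h\kappa$. Its \emph{digit} is the vector of its
$h\kappa$ coefficients of degree at least $\theta_i$. We identify the
possible digits with $0,\ldots,Q-1$, where $Q=q^{h\kappa}$. Its
\emph{signature} consists of its digit and its values at the check
points. We cut the signature into $\kappa$ \emph{pieces}, each with $h$
coefficients and four values.

\medskip\noindent{\it Stages.}
Put $L=Q^h$. A \emph{stage} is an integer $e$ with $0\le e\le L-2$. Let
$a_1(e),\ldots,a_h(e)$ be its digits in base $Q$, most significant
first. Let $i(e)$ be the first place at which $e$ and $e+1$ differ. All
later digits of $e$ equal $Q-1$. Hence $e$ is determined by $i(e)$ and
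$a_1(e),\ldots,a_{i(e)}(e)$. We say that $p_1,\ldots,p_i$ \emph{encode}
$e$ if each $p_j$ has level $j$ and digit $a_j(e)$.

\medskip\noindent{\it Variables.}
A \emph{share} is a tuple $(\xi,\eta_1,\ldots,\eta_h)\in\F_q^{h+1}$ in
which $\xi$ is a position. There is one \emph{plain} variable for each
share. There is also one \emph{guard} variable for each tuple
\[
(i,\ t,\ \omega,\ c,\ P_0,P_1,P_2,P_3).
\]
Here $i\in[h]$ is its level, $t\in[\kappa]$ its piece number,
$\omega\in\F_q^{h+4}$ its piece, and $c\in\{0,1,2,3\}$ its color. The
entries $P_0,\ldots,P_3$ are shares, and the share of the guard is
$P_c$. The total number of variables is at most
\begin{equation}
q^{h+1}+4h\kappa\,q^{5h+8}\le q^{5h+9}.
\label{count}
\end{equation}

A set of variables \emph{lies on} a polynomial $p$ of level $j$ if
their shares have distinct positions and satisfy $\eta_j=p(\xi)$. A
guard \emph{matches} $p$ if it has level $j$ and its piece $\omega$ is
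piece number $t$ of the signature of $p$. Plain variables match
nothing. A \emph{guard set} for $p$ is a set $\Gamma$ of $4\kappa$
guards that match $p$, such that for each piece number there are four
guards in $\Gamma$ that differ only in color. Let $\Gamma^c$ be the set
of the $\kappa$ guards of color $c$. Each $\Gamma^c$ determines
$\Gamma$.

\medskip\noindent{\it Patterns.}
Let $e$ be a stage and $i=i(e)$. A \emph{pattern} of stage $e$ is a
pair $(S,H)$ of sets of variables with $H\subseteq S$ and
$|S|\ge\theta_i-3\kappa$ that has the following property. The set $S$
lies on polynomials $\pi_1,\ldots,\pi_i$ that encode $e$, and $H$
consists of $\kappa$ guards that match $\pi_i$, one for each piece
number.

The next lemma says that a zero set can be enlarged without creating
patterns by accident.

\begin{lemma}
Let $p_1,\ldots,p_h$ encode a stage $e$. Let $G$ be a set of fewer than
$\theta_h$ variables that lies on all of them, and suppose that no
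member of $G$ matches any of them. Then $G$ extends to a set
$\widehat G$ of $s$ variables with the following properties.
\begin{itemize}
\item[(a)] $\widehat G$ lies on $p_1,\ldots,p_h$, and
$\widehat G\setminus G$ consists of a guard set $\Gamma$ for $p_{i(e)}$
and of plain variables.
\item[(b)] Every pattern $(S,H)$ with $S\subseteq\widehat G$ and
$S\not\subseteq G$ has stage $e$ and satisfies $H\subseteq\Gamma$.
\end{itemize}
\label{refill}
\end{lemma}
\begin{proof}
We add $s-|G|>4\kappa$ variables. Decide in advance which of them will
form $\Gamma$, with which piece numbers and colors. This fixes their
pieces. It remains to choose the positions, because a position $\xi$
fixes the share $(\xi,p_1(\xi),\ldots,p_h(\xi))$, and the shares
complete the description of the guards. We choose the positions one at
a time.

Let $y$ be the next variable, and let $U$ consist of $G$ and the
variables already placed. Call a polynomial of level $j$ a
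\emph{candidate} if either
\begin{itemize}
\item[(i)] at least $\theta_j+h\kappa$ members of $U$ lie on it, or
\item[(ii)] at least $\theta_j-4\kappa$ members of $U$ lie on it, and
it is matched by $\kappa$ guards of $U\cup\{y\}$ with distinct piece
numbers.
\end{itemize}
In case (i) the polynomial is determined by one subset of $U$. In case
(ii) it is determined by two subsets of $U\cup\{y\}$, since they give
its digit and at least $\theta_j$ of its values. So each level has at
most $2\cdot4^s$ candidates. A candidate of level $j$ other than $p_j$
agrees with $p_j$ at fewer than $2s$ points. Exclude all these points,
the check points, and the positions used by $U$. This excludes at most
$4hs\,4^s+2s\le4s^24^s\le8^s/2<q$ field elements. Give $y$ any
remaining position. Then (a) holds.

Let $(S,H)$ be a pattern as in (b), with stage $e'$ and polynomials
$\pi_1,\ldots,\pi_{i'}$, where $i'=i(e')$. Let $y$ be the member of $S$
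that was placed last. Then
$|S\setminus\{y\}|\ge\theta_{i'}-4\kappa$, and this number is at least
$\theta_j+h\kappa$ for $j<i'$. So when $y$ was placed, each $\pi_j$
with $j<i'$ was a candidate by (i), and $\pi_{i'}$ was a candidate by
(ii). Since $\pi_j$ and $p_j$ agree at the position of $y$, we get
$\pi_j=p_j$ for all $j\le i'$.

The members of $H$ thus match $p_{i'}$. They are therefore not in $G$,
so $H\subseteq\Gamma$ and $i'=i(e)$. The first $i'$ digits of $e'$ and
$e$ agree as well, and hence $e'=e$.
\end{proof}

\subsection{The list of basic points}

We define two kinds of \emph{states} by induction on the stage. Each
state has a zero set $N$ and an improving set $I\subseteq N$. Let $e$
be a stage and $i=i(e)$.

A \emph{shrinking state} of stage $e$ is a pair $(C,\Gamma)$ of
disjoint sets whose union $N$ satisfies the following conditions.
\begin{itemize}
\item[(S1)] $\theta_i\le|N|\le s$, the set $N$ lies on polynomials
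$p_1,\ldots,p_i$ that encode $e$, and $\Gamma$ is a guard set for
$p_i$. (These polynomials are unique because $|N|\ge\theta_i$.)
\item[(S2)] No member of $C$ matches any of $p_1,\ldots,p_i$.
\item[(S3)] Every pattern $(S,H)$ with $S\subseteq N$ and of stage at
least $e$ has stage $e$ and satisfies $H\subseteq\Gamma$.
\item[(S4)] $N$ does not contain the improving set of any state of an
earlier stage.
\end{itemize}
Its zero set is $N$, and its improving set is
\[
I=C\cup\Gamma^c,\qquad c=\lfloor|C|/\kappa\rfloor\bmod4 .
\]

Now let $e\le L-3$. A \emph{refill state} of stage $e$ is a set
$G=N\setminus J$, where $(C,\Gamma)$ is a shrinking state of stage $e$,
the set $J\subseteq I$ has $k$ elements, and
\begin{equation}
|C\setminus J|<\theta_i-4\kappa .
\label{small}
\end{equation}
For each $G$ we fix one such choice of $(C,\Gamma)$ and $J$, and we
call $(C,\Gamma)$ the \emph{parent} of $G$. By (S1) and (\ref{small}),
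\begin{equation}
\theta_i-k\le|G|\le\theta_i-1 .
\label{window}
\end{equation}
The improving set of this state is $G$ itself. To define its zero set,
we choose polynomials $p_1,\ldots,p_h$ that encode $e+1$ and satisfy
the hypothesis of Lemma \ref{refill}.

For $j<i$ keep the polynomial $p_j$ of the parent. No member of $G$
matches it, by (S2) and because the guards of $\Gamma$ have level $i$.
For $j\ge i$ we have $|G|<\theta_j$. So $G$ lies on some polynomial $p$
of level $j$ with digit $a_j(e+1)$. The same is true of
$p+\lambda\prod_\xi(X-\xi)$ for every $\lambda\in\F_q$, where $\xi$
runs over the positions of $G$. The product is nonzero at every check
point. Hence each member of $G$ matches this polynomial for at most one
$\lambda$. Since $q>|G|$, we can choose $\lambda$ so that no member
matches, and this defines $p_j$. Now apply Lemma \ref{refill} with
stage $e+1$. The resulting set $\widehat G$ is the zero set of the
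state.

Every improving set of stage $e$ has at least $\theta_i-3\kappa\ge k$
elements. It is also the first component of a pattern of stage $e$. For
a shrinking state take $H=\Gamma^c$. For a refill state take any color
class of the parent other than $\Gamma^c$.

\begin{lemma}
Let $G$ be a refill state of stage $e$, and let $u$ be a state of stage
at most $e$ whose improving set $I_u$ is contained in $\widehat G$.
Then $u$ is a refill state of stage $e$, and $I_u\subseteq G$.
\label{inside}
\end{lemma}
\begin{proof}
The set $I_u$ belongs to a pattern whose stage is not $e+1$. So
$I_u\subseteq G$ by Lemma \ref{refill}(b). Let $(C,\Gamma)$ be the
parent of $G$. Its zero set contains $G$, so $u$ has stage $e$ by (S4).
Suppose that $u=(C_u,\Gamma_u)$ is a shrinking state. By (S3), a color
class of $\Gamma_u$ is contained in $\Gamma$, so $\Gamma_u=\Gamma$.
Then $C_u\subseteq G\setminus\Gamma=C\setminus J$. This contradicts
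(\ref{small}), because $|C_u|\ge\theta_i-4\kappa$ by (S1).
\end{proof}

Order the states by stage. Within a stage, list the shrinking states by
decreasing $|C|$ and then the refill states by decreasing $|G|$. Break
ties arbitrarily.

\begin{lemma}
This list satisfies (\ref{skew}).
\label{order}
\end{lemma}
\begin{proof}
Suppose that $u$ precedes $v$ and $I_u\subseteq N_v$. If $v=G$ is a
refill state, then by Lemma \ref{inside}, $u$ is a refill state of the
same stage with $I_u\subseteq G$. The order gives $|I_u|\ge|G|$, so
$u=v$, a contradiction.

If $v=(C,\Gamma)$ is a shrinking state, then $u$ has the same stage by
(S4). It is therefore a shrinking state $(C_u,\Gamma_u)$ with
$|C_u|\ge|C|$. By (S3) we have $\Gamma_u=\Gamma$, so $C_u\subseteq C$.
Again $u=v$.
\end{proof}

\begin{lemma}
There is a shrinking state of stage $0$. Moreover, let $v$ be a state
of stage $e\le L-3$, and let $J\subseteq I_v$ have $k$ elements. Then
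there is a state $v'$ with
$I_{v'}\subseteq N_v\setminus J\subseteq N_{v'}$. If $v$ is a shrinking
state, then $v'$ has stage $e$. If $v$ is a refill state, then $v'$ is
a shrinking state of stage $e+1$.
\label{closed}
\end{lemma}
\begin{proof}
For the first claim apply Lemma \ref{refill} with $e=0$ and
$G=\emptyset$. The pair $(\widehat G\setminus\Gamma,\Gamma)$ satisfies
(S1)--(S3), and (S4) is vacuous.

Let $v=(C,\Gamma)$ be a shrinking state with improving color $c$. If
(\ref{small}) holds, take the refill state $v'=N_v\setminus J$.
Otherwise $v'=(C\setminus J,\Gamma)$ inherits (S1)--(S4) from $v$, and
its zero set contains $N_v\setminus J$. The set $J$ meets $\Gamma$ only
in $\Gamma^c$, so
\[
\kappa\le k-\kappa\le|J\cap C|\le k\le3\kappa .
\]
Thus $\lfloor|C|/\kappa\rfloor$ decreases by $1$, $2$ or $3$, and the
improving color of $v'$ is not $c$. It follows that
$I_{v'}\subseteq N_v\setminus J$.

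Let $v=G$ be a refill state, and let $\Gamma'$ be the guard set in
$\widehat G\setminus G$. Since $J\subseteq G$, the set
$N'=\widehat G\setminus J$ contains $\Gamma'$. It suffices to show that
$(N'\setminus\Gamma',\Gamma')$ is a shrinking state of stage $e+1$. We
have $|N'|=s-k\ge\theta_h$, so (S1) and (S2) follow from the
construction of $\widehat G$. By (S3) for the parent, $G$ contains no
pattern of stage at least $e+1$. Together with Lemma \ref{refill}(b),
this gives (S3).

For (S4), suppose that $N'$ contains the improving set of a state of
stage at most $e$. By Lemma \ref{inside}, that set is a refill state of
stage $e$ and is contained in $G\setminus J$. But
$|G\setminus J|<\theta_i-k$ by (\ref{window}), while (\ref{window})
also says that every such state has at least $\theta_i-k$ elements.
\end{proof}

\subsection{The bound and a comparison with single pivots}

\begin{theorem}
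Let $k\ge2$, $d\ge8k$ and $n\ge2^{15d^{3/2}}$. There are a strongly
convex $C^\infty$ function $f$ on $\R^n$ and a basic point $\x^0$ of
(\ref{CP}) such that Assumption 3 holds and every sequence of
$k$-pivots from $\x^0$ to the optimum has length at least
\[
n^{\sqrt{kd}/100}.
\]
\label{lower}
\end{theorem}
\begin{proof}
Let $h$ be the largest integer with $(h+2)^2\kappa\le d$. Then $h\ge2$,
$s\le d$ and $5h+9\le5\sqrt d$. So $\nu=n^{1/(5h+9)}$ is at least
$8^d$. By Bertrand's postulate there is a prime $q$ with
$\nu/2<q\le\nu$. By (\ref{count}), we can identify the variables of the
construction with a subset of $[n]$. The remaining indices belong to no
zero set.

By Lemma \ref{order}, we may apply Lemma \ref{interp} to the list of
states. Let $\x^0$ be the point of a shrinking state of stage $0$.
Every state has at least $k$ improving variables. So no state is
optimal, and every $k$-pivot from a state has $|J|=k$. By
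(\ref{step}) and Lemma \ref{closed}, every sequence of $k$-pivots from
$\x^0$ to the optimum visits a shrinking state and a refill state of
each stage $0,\ldots,L-3$. Its length is at least $2(L-2)\ge L$. Since
$q\ge\sqrt\nu$,
\[
L=q^{h^2\kappa}\ge n^{h^2\kappa/(10h+18)} .
\]
Finally, $\sqrt{kd}\le\sqrt3\,(h+3)\kappa$ by the choice of $h$, and
for $h\ge2$ we have
\[
\frac{h^2}{(10h+18)(h+3)}\ge\frac4{190}>\frac{\sqrt3}{100}.
\qedhere
\]
\end{proof}

For comparison we recall the argument of Kalai and Kleitman
\cite{kk92,kalai92}, which applies to single pivots in (\ref{CP})
without change.

\begin{lemma}[Kalai and Kleitman]
Under Assumptions 1 and 3, some sequence of at most $4n^22^d$ single
pivots leads from $\x^0$ to the optimum of (\ref{CP}).
\label{single}
\end{lemma}
\begin{proof}
Put $\Delta(a,\ell)=2^\ell\binom{a+\ell}{\ell}-1$. Start at an iterate
on a face $G$ with $d-|G|\le a$, and consider all iterates that can be
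reached by at most $\Delta(a,\ell)$ single pivots on indices outside
$G$. We claim that one of them is optimal on $G$, or their zero sets
cover at least $2^\ell$ indices outside $G$. This is clear if $a=0$ or
$\ell=0$.

Otherwise suppose that both alternatives fail, and use induction.
Within $\Delta(a,\ell-1)$ pivots a set $Y$ of at least $2^{\ell-1}$
indices is covered. Choose $y\in Y$ with the least $z(G\cup\{y\})$ and
move to that face. Within $\Delta(a-1,\ell)$ more pivots we reach its
optimum, and then we pivot on $y$. From now on no index of $Y$ can be
zero. Within $\Delta(a,\ell-1)$ more pivots, at least $2^{\ell-1}$
further indices are covered. This is a contradiction, because
$2\Delta(a,\ell-1)+\Delta(a-1,\ell)+1\le\Delta(a,\ell)$.

Now take $G=\emptyset$, $a=d$ and $n<2^\ell\le2n$. The second
alternative is impossible, and
$\Delta(d,\ell)\le2^{d+2\ell}\le4n^22^d$.
\end{proof}

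\begin{corollary}
Consider the programs (\ref{CP}) that satisfy Assumptions 1 and 3.
\begin{itemize}
\item[(a)] For $k\ge2$, $d\ge8k$ and $n\ge2^{15d^{3/2}}$, the
worst-case expected number of iterations of the best $k$-pivot rule is
$n^{\Theta(\sqrt{kd})}$. In the same range, a sequence of at most
$4n^3$ single pivots to the optimum always exists.
\item[(b)] For every sufficiently large $n$ there is such a program on
which every double-pivot rule needs $n^{\Omega((\log n)^{1/3})}$
iterations.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) combines Theorems \ref{upper} and \ref{lower} with Lemma
\ref{single}. For (b), take $k=2$ and
$d=\lfloor((\log_2n)/15)^{2/3}\rfloor$ in Theorem \ref{lower}.
\end{proof}

\section{Conclusion}

The double-pivot simplex method has a randomized rule that is
subexponential on all non-degenerate linear programs with an optimum.
With $k\le d$ entering variables the bound is $n^{O(\sqrt{kd})}$. For
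the convex programs covered by the same proof, this exponent is optimal
up to a constant factor when $d\ge8k$ and $n\ge2^{15d^{3/2}}$, and
already two compulsory entering variables rule out a bound polynomial
in $n$.

Whether linear programs have a polynomial double-pivot rule remains
open. Theorem \ref{lower} shows that a proof of such a bound, or even
of a bound $n^{O(\log d)}$, must use properties of linear programs
beyond Lemma \ref{facts} and the bound on the number of zero variables.
For single pivots, these properties alone give the Kalai--Kleitman
bound.

\end{document}
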